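\documentclass[letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathsf{Enc}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An Elementary Achievability Proof for One-Shot Secret Sharing over Classical-Quantum Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a dealer who uses local randomness to share a classical secret, under a monotone access structure, over a classical-quantum broadcast channel with a finite input alphabet and finite-dimensional outputs. Welling, Chou, and Yener gave an achievable one-shot rate for this problem in terms of smooth min- and max-entropies. We give a short, self-contained proof of their theorem. Each secret is assigned a random list of channel inputs, each authorized set applies a measurement that is analyzed by completing a square, and both reliability and security follow from the first two moments of the lists. The proof needs no hash family, no source code, and no reduction from channel coding to source coding. It also gives smaller additive penalties in the rate and a smaller error.
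\end{abstract}

\section{Introduction}
Secret sharing lets a dealer split a secret among several users so that prescribed coalitions can recover it and all other coalitions learn nothing. Threshold schemes go back to \cite{blakley,shamir}, and general access structures to \cite{ito,benaloh}. When the shares are the outputs of a noisy broadcast channel, each coalition can be viewed as one receiver, and the problem becomes a compound wiretap problem \cite{zou}.

For classical-quantum broadcast channels, Welling, Chou, and Yener \cite[Th.~1]{wcy} showed that a single channel use suffices to share a secret whose length is, up to additive terms, the smallest smooth min-entropy of the input given an unauthorized set minus the largest smooth max-entropy of the input given an authorized set. Their proof follows the layered construction of Renes and Renner \cite{rr-channel}. A hash function is inverted to shape the input, and the leftover hash lemma \cite{renner,tssr} gives security. A source code with compound quantum side information is then designed for the shaped channel and converted into a family of channel codes, one of which is selected. The source code extends \cite{rr-source}, and rests on the Hayashi--Nagaoka inequality \cite{hn}, the trace inequality behind the quantum Chernoff bound \cite{chernoff}, and the existence of a classical-quantum optimizer for the smooth max-entropy.

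Shorter arguments are known for some of these steps. The analyses of the pretty good measurement in \cite{bg,cheng} remove the Hayashi--Nagaoka inequality from source coding, but substituting them into the construction above leaves its other layers in place. There are also direct one-shot analyses of classical-quantum wiretap codes, such as the recent one in \cite{wilde}, whose bounds involve hypothesis testing quantities rather than smooth conditional entropies. In this paper, we prove the theorem of \cite{wcy} from one random experiment, using only the definitions of the entropies and textbook norm inequalities.

Several of our ingredients come from earlier work. Sampling the input from a target distribution restricted to a random bin is the encoder of \cite{rr-channel,osrb}, and is a form of the likelihood encoder \cite{likelihood}. Poisson codebooks have been used for classical wiretap channels \cite{li-anantharam}, including compound ones \cite{liu-li}. Our security estimate is the weighted second-moment calculation of Renner \cite{renner}, applied to a single list. Our decoding inequality extends a bound of Holevo \cite{holevo}. To our knowledge, this extension and its use for smoothing are new.

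Our contributions are the following.
\begin{itemize}
\item A decoding inequality (Lemma~\ref{lem:measurement}), proved by expanding one square. It is linear in the competing codewords, so its average over the code can be computed exactly. It also allows the decoder to be designed for operators other than the true channel outputs, so no separate argument is needed to pass from the smoothed state to the true one.
\item A direct proof of \cite[Th.~1]{wcy} with its stated constants (Corollary~\ref{cor:wcy}). The hash families, the shaper, the source code, and the conversion to a channel code are all replaced by one random list per secret.
\item A slightly stronger bound from the same proof (Theorem~\ref{thm:main}). In the notation of \cite{wcy}, the rate penalty $2\log\frac{1}{\epsilon_2}+2\log(|\mathbb{A}|+1)+6$ becomes $\log\frac{1}{\epsilon_2}$, and the two smoothing parameters can be chosen independently.
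\end{itemize}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} describes the model. Section~\ref{sec:results} states the results. Section~\ref{sec:support} states two lemmas, which are proved in the appendices, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}
Hilbert spaces are finite dimensional, logarithms are in base two, and $[1:M]\triangleq\{1,\dots,M\}$. A state is a positive semi-definite operator of trace one, and a subnormalized state is one of trace at most one. Negative powers are taken on the support. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The fidelity of $\rho,\sigma\geq0$ is $F(\rho,\sigma)\triangleq\|\sqrt{\rho}\sqrt{\sigma}\|_1^2$.

As in \cite{wcy,tcr}, the conditional min- and max-entropies of a nonzero subnormalized state $\rho_{XY}$ are
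\begin{align}
H_{\min}(X|Y)_\rho&\triangleq\max_{\sigma_Y}\sup\{\lambda\in\mathbb{R}:\rho_{XY}\leq2^{-\lambda}\mathds{1}_X\otimes\sigma_Y\},\\
H_{\max}(X|Y)_\rho&\triangleq\max_{\sigma_Y}\log F(\rho_{XY},\mathds{1}_X\otimes\sigma_Y),
\end{align}
where $\sigma_Y$ ranges over states. For a state $\psi_{XY}$ and $\epsilon\in[0,1)$, the smooth entropies are
\begin{align}
H^\epsilon_{\min}(X|Y)_\psi\triangleq\max_{\rho}H_{\min}(X|Y)_\rho,\qquad
H^\epsilon_{\max}(X|Y)_\psi\triangleq\min_{\rho}H_{\max}(X|Y)_\rho,\label{eq:smooth}
\end{align}
where $\rho_{XY}$ ranges over all subnormalized states with $F(\rho,\psi)\geq1-\epsilon^2$. Both are finite.

Besides the triangle and Cauchy--Schwarz inequalities, we use two standard facts about norms \cite[Ch.~IV]{bhatia}. First, H\"older's inequality with exponents $(4,2,4)$ gives, for any operator $K$ and subnormalized states $\rho,\sigma$,
\begin{align}
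\|\rho^{1/4}K\sigma^{1/4}\|_1\leq\|K\|_2.\label{eq:holder}
\end{align}
Second, deleting off-diagonal blocks does not increase either norm. That is, the diagonal blocks $K_x\triangleq\langle x|K|x\rangle$ of an operator $K$ on $\mathcal{H}_X\otimes\mathcal{H}_Y$ satisfy
\begin{align}
\sum_x\|K_x\|_1\leq\|K\|_1,\qquad\sum_x\|K_x\|_2^2\leq\|K\|_2^2.\label{eq:blocks}
\end{align}

\section{Problem Statement}\label{sec:problem}
We use the model of \cite{wcy}. A classical-quantum broadcast channel $W$ takes a letter $x$ from a finite set $\mathcal{X}$ and produces a state $\rho^x_{Y_{[1:L]}}$, of which User $l\in[1:L]$ receives the system $Y_l$. For $\mathcal{D}\subseteq[1:L]$, the marginal held jointly by the users in $\mathcal{D}$ is $\rho^x_{Y_\mathcal{D}}$. The system $Y_\emptyset$ is one-dimensional, so $\rho^x_{Y_\emptyset}=1$.

The authorized sets form a family $\mathbb{A}$ of subsets of $[1:L]$ that is monotone, i.e., closed under taking supersets. The unauthorized sets form its complement in the power set, $\mathbb{B}\triangleq2^{[1:L]}\setminus\mathbb{A}$. Both families are assumed nonempty, so that minima and maxima over them are defined. By monotonicity, $\emptyset\in\mathbb{B}$.

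\begin{definition}
A $2^R$-code has $M=2^R$ equally likely secrets and consists of
\begin{itemize}
\item an encoder, which on input $s\in[1:M]$ draws the channel input from a distribution $\Enc(\cdot|s)$ on $\mathcal{X}$;
\item for each $\mathcal{A}\in\mathbb{A}$, a decoder, which is a positive operator-valued measure (POVM) $\{\Lambda^s_\mathcal{A}\}_{s\in[1:M]}$ on $Y_\mathcal{A}$.
\end{itemize}
When the secret is $s$, the users in $\mathcal{D}$ hold the state $\tilde\rho^{\,s}_{Y_\mathcal{D}}\triangleq\sum_x\Enc(x|s)\rho^x_{Y_\mathcal{D}}$.
\end{definition}

The encoder uses local randomness, as does the encoder constructed in \cite{wcy}.\footnote{This cannot be avoided. Suppose that two users each receive one half of the input string and that both are needed for recovery. Security then forces a deterministic encoder to send the same string for a fraction at least $1-\epsilon$ of the secrets, whereas the rate in \cite[Th.~1]{wcy} grows with the length of the string.} No randomness is shared with the users.

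\begin{definition}
A $2^R$-code is $\epsilon$-good if there are states $\sigma_{Y_\mathcal{B}}$, $\mathcal{B}\in\mathbb{B}$, such that
\begin{align}
\max_{\mathcal{A}\in\mathbb{A}}\frac1M\sum_s\Tr\big[(\mathds{1}-\Lambda^s_\mathcal{A})\tilde\rho^{\,s}_{Y_\mathcal{A}}\big]&\leq\epsilon,\qquad\textnormal{(Reliability)}\label{eq:rel}\\
\max_{\mathcal{B}\in\mathbb{B}}\frac1M\sum_s\big\|\tilde\rho^{\,s}_{Y_\mathcal{B}}-\sigma_{Y_\mathcal{B}}\big\|_1&\leq\epsilon.\qquad\textnormal{(Security)}\label{eq:sec}
\end{align}
\end{definition}

Since the secret $S$ is classical, the average in \eqref{eq:sec} equals the distance $\|\tilde\rho_{SY_\mathcal{B}}-\rho_S\otimes\sigma_{Y_\mathcal{B}}\|_1$ used in \cite{wcy}, where $\tilde\rho_{SY_\mathcal{B}}$ is the joint state of $S$ and $Y_\mathcal{B}$, and $\rho_S$ is maximally mixed.

\section{Results}\label{sec:results}
Let $W$ and $\mathbb{A}$ be as in Section~\ref{sec:problem}. For a distribution $P_X$ on $\mathcal{X}$, define
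\begin{align}
\psi_{XY_{[1:L]}}\triangleq\sum_xP_X(x)|x\rangle\langle x|\otimes\rho^x_{Y_{[1:L]}}.
\end{align}

\begin{theorem}\label{thm:main}
For every $P_X$, all $\alpha,\beta\in[0,1)$, and all $\gamma,\delta>0$, there is an $\epsilon$-good $2^R$-code with
\begin{align}
R&\geq\min_{\mathcal{B}\in\mathbb{B}}H^\beta_{\min}(X|Y_\mathcal{B})_\psi-\max_{\mathcal{A}\in\mathbb{A}}H^\alpha_{\max}(X|Y_\mathcal{A})_\psi-\delta-\log\frac1\gamma,\label{eq:rate}\\
\epsilon&=2|\mathbb{A}|(\alpha^2+\gamma)+|\mathbb{B}|(4\beta+2^{-\delta/2}).\label{eq:error}
\end{align}
Moreover, \eqref{eq:sec} holds with $\sigma_{Y_\mathcal{B}}=\psi_{Y_\mathcal{B}}$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

The main theorem of \cite{wcy} follows by substitution.

\begin{corollary}[{\cite[Th.~1]{wcy}}]\label{cor:wcy}
Let $\epsilon_1,\epsilon_2,\delta>0$ be such that $\epsilon'\triangleq\epsilon_1(|\mathbb{A}|+1)+\epsilon_2<1$, and let
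$\epsilon=|\mathbb{A}|(3\epsilon'+2^{-\delta/2-1})+|\mathbb{B}|(4\epsilon'+2^{-\delta/2})$. Then there is an $\epsilon$-good $2^R$-code with
\begin{align}
R\geq\max_{P_X}\Big[\min_{\mathcal{B}\in\mathbb{B}}H^{\epsilon'}_{\min}(X|Y_\mathcal{B})_\psi-\max_{\mathcal{A}\in\mathbb{A}}H^{\epsilon_1}_{\max}(X|Y_\mathcal{A})_\psi-\delta-2\log\frac1{\epsilon_2}-2\log(|\mathbb{A}|+1)-6\Big].\label{eq:wcy}
\end{align}
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to a maximizing $P_X$ with $(\alpha,\beta,\gamma)=(\epsilon_1,\epsilon',\epsilon_2)$. Since $\epsilon_2<1$, \eqref{eq:rate} implies \eqref{eq:wcy}. Since $2(\epsilon_1^2+\epsilon_2)\leq3\epsilon'$, the error \eqref{eq:error} is at most the stated $\epsilon$.
\end{IEEEproof}

The condition $\epsilon'<1$, which is implicit in \cite{wcy}, only keeps the smooth entropies finite. If $\epsilon'\geq1$, then $\epsilon>2$ and every code of every rate is $\epsilon$-good. The same substitution with $\epsilon'=\epsilon_1+\epsilon_2<1$ also gives the sharper bound that is derived separately in \cite[Cor.~2]{wcy} for $\mathbb{A}=\{[1:L]\}$.

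\section{Supporting Results}\label{sec:support}
The proof of Theorem~\ref{thm:main} uses two lemmas. Neither involves a code or any randomness.

\subsection{A Decoding Measurement}

\begin{lemma}\label{lem:measurement}
Let $T_1,\dots,T_M\geq0$ and $T\triangleq\sum_sT_s$. There is a POVM $\{\Lambda^s\}_{s\in[1:M]}$ such that, for every $s$, every operator $a$ with $0\leq a\leq T_s$, and every Hermitian operator $b$,
\begin{align}
\Tr[\Lambda^sb^2]\geq2\Tr[ab]-\Tr[aT].\label{eq:square}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:measurement}.
\end{IEEEproof}

For scalars, one takes $\Lambda^s=T_s/T$, and \eqref{eq:square} follows from $\frac aT(b-T)^2\geq0$. The proof for operators is the same once the quotient $a/T$ is suitably defined. For states $\rho_1,\dots,\rho_M$, the choice $a=b=T_s=\sqrt{\rho_s}$ bounds the probability of error on $\rho_s$ by $\sum_{s'\neq s}\Tr[\sqrt{\rho_s}\sqrt{\rho_{s'}}]$. This is the bound that Holevo \cite{holevo} obtained with a different measurement. The freedom to take $a\neq b$ is what will handle smoothing.

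\subsection{Smooth Entropies of Classical-Quantum States}
The second lemma reads the definitions in \eqref{eq:smooth} block by block.

\begin{lemma}\label{lem:smooth}
Let $\psi_{XY}=\sum_x|x\rangle\langle x|\otimes\psi_x$ be a state, and let $\alpha,\beta\in[0,1)$.
\begin{enumerate}
\item[(i)] There are operators $a_x\geq0$ on $Y$ such that
\begin{align}
\sum_x\big\|a_x-\sqrt{\psi_x}\big\|_2^2\leq2\alpha^2,\qquad\Big\|\sum_xa_x\Big\|_2^2\leq2^{H^\alpha_{\max}(X|Y)_\psi}.\label{eq:a}
\end{align}
\item[(ii)] There are operators $r_x\geq0$ and a state $\sigma$ on $Y$ such that
\begin{align}
\sum_x\|r_x-\psi_x\|_1\leq2\beta,\qquad\sum_x\Tr r_x\leq1,\qquad r_x\leq2^{-H^\beta_{\min}(X|Y)_\psi}\sigma\quad\text{for all }x.\label{eq:r}
\end{align}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

The $a_x$ are the diagonal blocks of the square root of an optimizer in \eqref{eq:smooth}. Taking the square root before the blocks is what spares us from showing that the optimizer can be chosen classical on $X$.

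\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Overview}
Each secret receives a random list in which every input letter appears $q$ times on average, and the dealer samples from that list with weights $P_X$. We first analyze the channel outputs with the total weight of a list replaced by its mean, which makes them linear in the list. Reliability then holds if $Mq$ is small enough, and security holds if $q$ is large enough. The cost of restoring the true normalization is exactly the security term of the unauthorized set $\emptyset$, so it needs no estimate of its own.

\subsection{Coding Scheme}
Fix a positive integer $M$ and a real $q>0$, to be chosen below. Let $N_{s,x}$, for $s\in[1:M]$ and $x\in\mathcal{X}$, be independent Poisson random variables of mean $q$. The list of the secret $s$ contains $N_{s,x}$ copies of $x$. We use only that these variables are nonnegative integers with
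\begin{align}
\E[N_{s,x}]=q,\qquad\E[N_{s,x}N_{s',x'}]=q^2+q\,\mathbf{1}\{(s,x)=(s',x')\}.\label{eq:moments}
\end{align}

\emph{Encoder:} Let $t_s\triangleq q^{-1}\sum_xN_{s,x}P_X(x)$. Set $\Enc(x|s)\triangleq N_{s,x}P_X(x)/(qt_s)$ if $t_s>0$, and $\Enc(\cdot|s)\triangleq P_X$ otherwise. In both cases, for every $\mathcal{D}\subseteq[1:L]$,
\begin{align}
t_s\,\tilde\rho^{\,s}_{Y_\mathcal{D}}=\frac1q\sum_xN_{s,x}P_X(x)\rho^x_{Y_\mathcal{D}}.\label{eq:linear}
\end{align}

\emph{Decoders:} For $\mathcal{A}\in\mathbb{A}$, let $a_x$ be the operators that Lemma~\ref{lem:smooth}(i) gives for $\psi_{XY_\mathcal{A}}$. They depend on $\mathcal{A}$ but not on the lists. The decoder $\{\Lambda^s_\mathcal{A}\}_s$ is the POVM that Lemma~\ref{lem:measurement} gives for $T_s\triangleq\sum_xN_{s,x}a_x$.

\subsection{Analysis}
We bound the expectations, over the lists, of the nonnegative quantities
\begin{align}
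e^s_\mathcal{A}\triangleq t_s\Tr\big[(\mathds{1}-\Lambda^s_\mathcal{A})\tilde\rho^{\,s}_{Y_\mathcal{A}}\big],\qquad
d^s_\mathcal{B}\triangleq\big\|t_s\,\tilde\rho^{\,s}_{Y_\mathcal{B}}-\psi_{Y_\mathcal{B}}\big\|_1.
\end{align}

\subsubsection{Reliability}
Fix $s$ and $\mathcal{A}\in\mathbb{A}$, and let $b_x\triangleq(P_X(x)\rho^x_{Y_\mathcal{A}})^{1/2}$. Whenever $N_{s,x}\neq0$, we have $0\leq a_x\leq T_s$. Hence \eqref{eq:linear} and Lemma~\ref{lem:measurement} give
\begin{align}
e^s_\mathcal{A}=\frac1q\sum_xN_{s,x}\Tr\big[(\mathds{1}-\Lambda^s_\mathcal{A})b_x^2\big]
\leq\frac1q\sum_xN_{s,x}\Tr\big[b_x^2-2a_xb_x+a_xT\big],
\end{align}
where $T=\sum_{s',x'}N_{s',x'}a_{x'}$. By \eqref{eq:moments}, $q^{-1}\E[N_{s,x}T]=a_x+Mq\sum_{x'}a_{x'}$. Taking expectations and then using \eqref{eq:a}, we obtain
\begin{align}
\E[e^s_\mathcal{A}]\leq\sum_x\|a_x-b_x\|_2^2+Mq\Big\|\sum_xa_x\Big\|_2^2
\leq2\alpha^2+Mq\,2^{H^\alpha_{\max}(X|Y_\mathcal{A})_\psi}.\label{eq:e}
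\end{align}

\subsubsection{Security}
Fix $s$ and $\mathcal{B}\in\mathbb{B}$. Let $\psi_x\triangleq P_X(x)\rho^x_{Y_\mathcal{B}}$ and $\mu\triangleq2^{-H^\beta_{\min}(X|Y_\mathcal{B})_\psi}$, and take $r_x$ and $\sigma$ from Lemma~\ref{lem:smooth}(ii). Put $v_x\triangleq\sigma^{-1/4}r_x\sigma^{-1/4}$. Since $0\leq r_x\leq\mu\sigma$, we have $r_x=\sigma^{1/4}v_x\sigma^{1/4}$ and $0\leq v_x\leq\mu\sqrt\sigma$, so
\begin{align}
\sum_x\|v_x\|_2^2\leq\mu\sum_x\Tr[v_x\sqrt\sigma]=\mu\sum_x\Tr r_x\leq\mu.\label{eq:v}
\end{align}
By \eqref{eq:moments}, the variables $Z_x\triangleq N_{s,x}/q-1$ satisfy $\E|Z_x|\leq2$ and $\E[Z_xZ_{x'}]=q^{-1}\mathbf{1}\{x=x'\}$. By \eqref{eq:linear}, $d^s_\mathcal{B}=\|\sum_xZ_x\psi_x\|_1$. Therefore
\begin{align}
\E[d^s_\mathcal{B}]
&\overset{(a)}{\leq}\sum_x\E|Z_x|\,\|\psi_x-r_x\|_1+\E\Big\|\sum_xZ_xv_x\Big\|_2\nonumber\\
&\overset{(b)}{\leq}4\beta+\Big(\frac1q\sum_x\|v_x\|_2^2\Big)^{1/2}
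\overset{(c)}{\leq}4\beta+\Big(\frac1q\,2^{-H^\beta_{\min}(X|Y_\mathcal{B})_\psi}\Big)^{1/2},\label{eq:d}
\end{align}
where $(a)$ uses the triangle inequality and \eqref{eq:holder}, $(b)$ uses \eqref{eq:r} and $\E\|\cdot\|_2\leq(\E\|\cdot\|_2^2)^{1/2}$, and $(c)$ uses \eqref{eq:v}.

\subsubsection{Achievable Rate}
Let $k\triangleq\min_{\mathcal{B}\in\mathbb{B}}H^\beta_{\min}(X|Y_\mathcal{B})_\psi$ and $h\triangleq\max_{\mathcal{A}\in\mathbb{A}}H^\alpha_{\max}(X|Y_\mathcal{A})_\psi$. If the right-hand side of \eqref{eq:rate} is not positive, the code with a single secret and input distribution $P_X$ proves the theorem. Otherwise, choose
\begin{align}
q\triangleq2^{\delta-k},\qquad R\triangleq\Big\lceil k-h-\delta-\log\frac1\gamma\Big\rceil,\qquad M\triangleq2^R.
\end{align}
Then \eqref{eq:rate} holds and $Mq\,2^h\leq2\gamma$, so \eqref{eq:e} and \eqref{eq:d} give
\begin{align}
\E[e^s_\mathcal{A}]\leq2(\alpha^2+\gamma),\qquad\E[d^s_\mathcal{B}]\leq4\beta+2^{-\delta/2}.\label{eq:both}
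\end{align}

\subsubsection{Code Selection}
Let $\epsilon$ be as in \eqref{eq:error}. By \eqref{eq:both}, some realization of the lists satisfies
\begin{align}
\frac1M\sum_s\Big(\sum_{\mathcal{A}\in\mathbb{A}}e^s_\mathcal{A}+\sum_{\mathcal{B}\in\mathbb{B}}d^s_\mathcal{B}\Big)\leq\epsilon.\label{eq:select}
\end{align}
Fix it. Since $\emptyset\in\mathbb{B}$, one of the terms in \eqref{eq:select} is $d^s_\emptyset=|t_s-1|$. Replacing the factor $t_s$ by $1$ changes each of $e^s_\mathcal{A}$ and $d^s_\mathcal{B}$ by at most $|t_s-1|$, so
\begin{align}
\Tr\big[(\mathds{1}-\Lambda^s_\mathcal{A})\tilde\rho^{\,s}_{Y_\mathcal{A}}\big]\leq e^s_\mathcal{A}+d^s_\emptyset,\qquad
\big\|\tilde\rho^{\,s}_{Y_\mathcal{B}}-\psi_{Y_\mathcal{B}}\big\|_1\leq d^s_\mathcal{B}+d^s_\emptyset.
\end{align}
By \eqref{eq:select}, the averages of these bounds over $s$ are at most $\epsilon$ for every $\mathcal{A}\in\mathbb{A}$ and every nonempty $\mathcal{B}\in\mathbb{B}$. For $\mathcal{B}=\emptyset$, the distance $\|\tilde\rho^{\,s}_{Y_\mathcal{B}}-\psi_{Y_\mathcal{B}}\|_1$ is zero. Thus \eqref{eq:rel} and \eqref{eq:sec} hold with $\sigma_{Y_\mathcal{B}}=\psi_{Y_\mathcal{B}}$, which proves Theorem~\ref{thm:main}.

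\section{Conclusion}\label{sec:conclusion}
We derived the one-shot achievable rate of \cite{wcy}, with smaller additive penalties, from the first two moments of a family of random lists. The main step is Lemma~\ref{lem:measurement}, which turns decoding into a second-moment calculation of the kind already familiar from privacy amplification. The argument concerns achievability only and leaves the converse bound of \cite{wcy} unchanged.

\appendices

\section{Proof of Lemma~\ref{lem:measurement}}\label{app:measurement}
We define the quotient of $a$ by $T$ through the Lyapunov equation that also defines the symmetric logarithmic derivative \cite{helstrom}. (A decoder based on a different integral quotient appears in \cite{bt}.) For $0\leq a\leq T$, let
\begin{align}
Q(a)\triangleq2\int_0^\infty e^{-uT}a\,e^{-uT}\,du\geq0.
\end{align}
The integrand decays exponentially because the support of $a$ lies in that of $T$. Integrating its derivative in $u$ gives
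\begin{align}
TQ(a)+Q(a)T=2a.\label{eq:lyapunov}
\end{align}
The map $Q$ is additive, and $\sum_sQ(T_s)=Q(T)$ is the projector onto the support of $T$. Hence the operators $\Lambda^s\triangleq Q(T_s)+(\mathds{1}-Q(T))/M$ form a POVM, and $\Lambda^s\geq Q(a)$ whenever $0\leq a\leq T_s$. For such $a$ and Hermitian $b$,
\begin{align}
0&\leq\Tr\big[(b-T)Q(a)(b-T)\big]\nonumber\\
&=\Tr[Q(a)b^2]-\Tr\big[\big(TQ(a)+Q(a)T\big)\big(b-\tfrac12T\big)\big]\nonumber\\
&\leq\Tr[\Lambda^sb^2]-2\Tr[ab]+\Tr[aT],
\end{align}
where the last step uses $Q(a)\leq\Lambda^s$ and \eqref{eq:lyapunov}.

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
(i) Let $\rho$ attain the minimum defining $H^\alpha_{\max}(X|Y)_\psi$, and set $a_x\triangleq\langle x|\sqrt\rho|x\rangle\geq0$. The diagonal blocks of $\sqrt\psi$ are $\sqrt{\psi_x}$. Inequality \eqref{eq:holder} with $K=\rho^{1/4}\psi^{1/4}$ gives the known bound $F(\rho,\psi)\leq\Tr[\sqrt\rho\sqrt\psi]$ (see \cite{ansv}). Together with \eqref{eq:blocks}, this yields
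\begin{align}
\sum_x\big\|a_x-\sqrt{\psi_x}\big\|_2^2\leq\big\|\sqrt\rho-\sqrt\psi\big\|_2^2\leq2-2\Tr\big[\sqrt\rho\sqrt\psi\big]\leq2-2F(\rho,\psi)\leq2\alpha^2.
\end{align}
The operator $a\triangleq\sum_xa_x=\Tr_X\sqrt\rho$ is nonzero because $\rho\neq0$. For the state $\sigma\triangleq a^2/\|a\|_2^2$, we have
\begin{align}
\|a\|_2^2=\Big(\Tr\big[\sqrt\rho\,(\mathds{1}_X\otimes\sqrt\sigma)\big]\Big)^2\leq F(\rho,\mathds{1}_X\otimes\sigma)\leq2^{H^\alpha_{\max}(X|Y)_\psi}.
\end{align}

(ii) Now let $\rho$ and $\sigma$ attain the maxima defining $H^\beta_{\min}(X|Y)_\psi$, so that $\rho\leq2^{-H^\beta_{\min}(X|Y)_\psi}\mathds{1}_X\otimes\sigma$. The blocks $r_x\triangleq\langle x|\rho|x\rangle$ then satisfy the last two conditions in \eqref{eq:r}. By \eqref{eq:blocks}, the first condition follows from the Fuchs--van de Graaf inequality $\|\psi-\rho\|_1\leq2\sqrt{1-F}$ \cite{fvdg}, where $F\triangleq F(\rho,\psi)\geq1-\beta^2$. We recall its proof, since $\rho$ may be subnormalized. Choose a unitary $U$ with $\Tr[\sqrt\psi\sqrt\rho\,U]=\sqrt F$, and let $K_\pm\triangleq\sqrt\psi\pm\sqrt\rho\,U$. Then $\|K_\pm\|_2^2\leq2\pm2\sqrt F$, and $\psi-\rho$ is the Hermitian part of $K_+K_-^\dagger$. Hence $\|\psi-\rho\|_1\leq\|K_+\|_2\|K_-\|_2\leq2\sqrt{1-F}$.

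\end{document}
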